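# A Capacity-Based Threshold for Robust PCA and Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary overwrites up to $c$ entries in each row and each column of a generic $n\times n$ matrix of rank $r$. For which $c$ is the matrix still determined? We show that, for every $n$ and $r$, the threshold is
$$\min\Big\{\frac{n-r}{4},\ \frac{(n-r)^2}{2n}\Big\}.$$
Below it the low-rank plus sparse decomposition is always unique, and above it some corruption makes it ambiguous. For erased entries the threshold is twice as large. The unknown entries can be viewed as relations stored in the key–query channel of an attention layer, as in Adler's capacity analysis of multi-head attention. We prove an exact analogue of that capacity law: under a degree condition, the channel stores one real score per parameter. The recovery guarantees extend to rectangular matrices and to factor analysis with correlated errors.

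## 1 Introduction

Robust principal component analysis splits a data matrix into a low-rank part and a sparse part. No algorithm can do this unless the split is unique. Chandrasekaran, Sanghavi, Parrilo and Willsky [6] studied this identifiability problem for corruptions in arbitrary positions, with a bound $c$ on their number in each row and column. The standard guarantees in this model allow $c$ of order $n/r$ [7, 11, 17]. When the rank is proportional to $n$, that is a constant number of corruptions per row, although a parameter count leaves room for order $n$. To our knowledge, the threshold for a generic matrix has not been determined, even when the damaged positions are known.

We determine it with a dimension count whose conclusion has a parallel in the theory of attention. Adler [1] asks how many edges of a graph a key–query channel can store over fixed embeddings of dimension $d$. His construction gives each head about $d$ edges, and the only other cost comes from the maximum degree. When the degrees are balanced, capacity therefore depends on the number of edges alone, up to a logarithm. Low-rank recovery needs the same law with no loss at all.

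**Problem formulation.** Call a matrix, or a set of positions, *$c$-sparse* if its support has at most $c$ positions in each row and each column. *Generic* means outside a proper algebraic subset. A property of generic rank-$r$ matrices holds with probability one for $L=UV^\top$ whenever the real factors $(U,V)$ have a joint density.

**Task.** A generic matrix $L$ of rank $r\ge1$ is fixed. An adversary who knows $L$ chooses a $c$-sparse set of positions and either erases or overwrites them. Overwritten positions are not disclosed. We must identify $L$ among all matrices of rank at most $r$, generic or not.

**Threshold question.** How large can $c$ be? For $n\times n$ matrices with $r<n$, the answers depend on
$$\theta=\min\Big\{\frac{n-r}{2},\ \frac{(n-r)^2}{n}\Big\}.$$

### Summary of Results

**Exact capacity.** Under a degree condition, a channel with $st$ parameters assigns arbitrary scores to any $st$ relations (Sec. 4).

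**Erasures.** If $c<\theta$, the matrix is always determined. If $c>\theta$, some pattern leaves infinitely many completions (Secs. 5 and 7).

**Corruptions.** If $c<\theta/2$, the matrix is always determined. If $c>\theta/2$, some corruption is ambiguous. When the adversary picks the positions but the corrupting values are generic, the threshold returns to within one of $\theta$ (Secs. 5 and 7).

**Factor analysis.** The parameter count decides identifiability, apart from the case of equality, for every error graph of maximum degree at most $(n-r)/2-2$ (Sec. 6).

## 2 Related Work

**Robust PCA.** A constant fraction of corruptions can be removed when their positions are random and the rank is small enough [5]. The results for arbitrary positions [6, 7, 11, 17] come with efficient algorithms and cover all incoherent matrices. Ours concern identifiability of generic matrices. At rank $n/10$, their bounds allow $O(1)$ corruptions per row, and the generic threshold is $0.225n$.

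**Completion and rigidity.** Singer and Cucuringu [20] and Király, Theran and Tomioka [14] gave algebraic tests for completability. Combinatorial conditions that range over subsets of the sampling pattern appear in [18], and in [2] with corruptions.

The closest result is by Garamvölgyi, Jackson, Jordán and Villányi [9]. They show that $(n+r+1)/2$ entries per row determine a generic positive semidefinite matrix, provided $n$ is sufficiently large in terms of $r$. For rectangular matrices they assume that the observed pattern has connectivity of order $r^3$. We need no relation between $n$ and $r$ beyond the parameter count.

For bar-and-joint rigidity, Krivelevich, Lew and Michaeli [15] conjectured a minimum-degree threshold with the same two-term shape as $\theta$. See [10, 12] for progress on it.

**Tensor matroids.** Brakensiek, Dhar, Gao, Gopi and Larson [4] proved the duality between completion and independence of generic tensor products that underlies Lemma 3.1(i). They characterized independence when one factor has dimension at most three. Theorem 4.1 gives a sufficient condition in all dimensions.

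**Borrowed ideas.** From [1] we take the view of a graph as a load on a key–query channel. Its concentration bounds lose a logarithm, while our argument is algebraic. Uniqueness follows Connelly's stress argument [8], used for completion in [14]. Fixing a solution of maximum rank and counting dimensions is in the spirit of Schofield [19]. Passing to the leading entries of a matrix space is due to Meshulam [16].

## 3 Modeling Unknown Entries as a Key–Query Channel

We work over $\mathbb C$, with the bilinear pairing $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Let $L$ be $n_1\times n_2$ of rank $r<\min(n_1,n_2)$, and put
$$s=n_1-r,\qquad t=n_2-r.$$

**Embeddings.** Choose $X\in\mathbb C^{n_1\times s}$ and $Y\in\mathbb C^{n_2\times t}$ of full column rank with $X^\top L=0$ and $LY=0$. Their rows $x_i$ and $y_j$ serve as embeddings. The properties used below depend only on the column spaces of $X$ and $Y$, which are generic when $L$ is.

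**Relations.** Let $E$ be a set of $m$ unknown positions, with at most $a$ in each column and at most $b$ in each row, where $a,b\ge1$. Define its *skew* to be
$$\sigma=\frac as+\frac bt.$$

**Heads.** A weight matrix $W\in\mathbb C^{s\times t}$ gives the relation $(i,j)$ the score $x_i^\top Wy_j$. This is a sum of $t$ heads of width one, one for each column of $W$. Let $\mathcal W$ be the space of weights whose scores vanish on $E$.

**Interference.** Let $\mathcal A=\mathcal A_E$ be the space of matrices supported on $E$. The transpose of the score map is
$$\varphi:\mathcal A\to\mathbb C^{s\times t},\qquad \varphi(A)=X^\top AY.$$
Its kernel consists of the linear dependencies among the scores. Write $\nu=\dim\ker\varphi$ and $z=\dim\mathcal W$. Then
$$m-\nu=st-z.\tag{1}$$
The channel can realize arbitrary scores on $E$ exactly when $\nu=0$.

A *completion* is a matrix of rank at most $r$ that agrees with $L$ outside $E$.

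**Lemma 3.1 (From capacity to recovery).** *Let $L$ be generic.*

*(i) If $\nu=0$, there are finitely many completions. If $\nu>0$ and $L$ is real, there are infinitely many real completions.*

*(ii) If $a\le s$, $b\le t$ and $\mathcal W$ contains a matrix of rank $\min(s,t)$, then $L$ is the only completion.*

*Proof.* Let $\mathcal M$ be the irreducible variety of matrices of rank at most $r$. Its tangent space at $L$ is $T=\{Z:X^\top ZY=0\}$. Let $\pi$ delete the entries in $E$, and let $\mathcal V$ be the Zariski closure of $\pi(\mathcal M)$. By generic smoothness, $\pi(L)$ is a smooth point of $\mathcal V$ with tangent space $\pi(T)$.

The kernel of $\pi$ on $T$ is $\ker\varphi$, so $\dim\mathcal V=\dim\mathcal M-\nu$. Part (i) follows from the fiber dimension theorem and, over the reals, the constant rank theorem.

For (ii), assume $s\le t$ by transposing. Take $W\in\mathcal W$ of rank $s$ and set $\omega=XWY^\top$. This matrix vanishes on $E$ and is orthogonal to $T$, so it annihilates $\pi(T)$.

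Let $L'=U'V'^\top$ be a completion, where the factors have $r$ columns. The map $(U,V)\mapsto\pi(UV^\top)$ takes values in $\mathcal V$. Its derivative at $(U',V')$ therefore takes values in $\pi(T)$. Varying $V$ gives $U'^\top\omega=0$. Since $\omega$ and $X$ have the same column space, $X^\top L'=0$.

Each column of $L-L'$ is now a linear relation among at most $a\le s$ of the generic vectors $x_i\in\mathbb C^s$. Hence $L'=L$. ∎

## 4 Exact Capacity of the Channel

We begin with a case in which the relations can be assigned to heads explicitly.

**Warm-up construction: one relation per key.** Suppose $a=1$, $b\le t$ and $m\le st$. List the relations row by row and deal them cyclically to the $t$ heads. Each head receives at most $s$ relations, all from different rows. If $(i,j)$ goes to head $k$, let $y_j$ be the $k$-th standard basis vector. The other heads then contribute nothing to its score.

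Each head solves at most $s$ independent equations in $s$ unknowns. So $\nu=0$ for these embeddings, and hence for generic ones. This is the block assignment of [1] with exact interpolation inside each block. It also appears as Lemma 3.1 of [4].

When several relations share a key, they can no longer be sent to heads separately. The main theorem shows that no capacity is lost.

**Theorem 4.1 (Exact capacity under bounded skew).** *Let $X$ and $Y$ be generic.*

*(i) If $\sigma\le1$, then $\nu=\max(0,m-st)$.*

*(ii) If $\sigma<1$ and $m<st$, then $\mathcal W$ contains a matrix of rank $\min(s,t)$.*

The proof is in Appendix A. It writes a nonzero element of $\mathcal W$ as a sum of $h$ heads and studies the dependencies invisible to all of them. Each such dependency uses up a definite share of a space of dimension at most $h(s+t-2h)$. Bounded skew leaves too little room for them.

**Consequence.** With embeddings of dimension $s>a$,
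$$t=\Big\lceil\max\Big\{\frac ms,\ \frac{b}{1-a/s}\Big\}\Big\rceil$$
heads of width one realize arbitrary scores on $E$. At least $\max\{m/s,b\}$ are necessary if some row has $b$ relations.

## 5 Recovery from Erasures and Corruptions

There are finitely many patterns, so a generic $L$ satisfies Lemma 3.1 and Theorem 4.1 for all of them at once. The adversary may therefore choose the pattern after seeing $L$.

**Theorem 5.1 (Erasures).** *Let $L$ be a generic $n_1\times n_2$ matrix of rank $r$. Every pattern with $\sigma\le1$ and $m\le st$ has finitely many completions. If both inequalities are strict, the completion is unique.*

*In particular, in the square case every $c$-sparse pattern has a unique completion if $c<\theta$, and finitely many if $c=\theta$.*

*Proof.* Combine Theorem 4.1 with Lemma 3.1. In the square case, $s=t=n-r$, $\sigma=2c/t$ and $m\le cn$. ∎

The variety $\mathcal M$ has dimension $n_1n_2-st$. Thus, when $\sigma<1$, a single observation beyond the number of parameters gives uniqueness.

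**Theorem 5.2 (Adversarial corruptions).** *Let $L$ be a generic $n\times n$ matrix of rank $r$, and let $c<\theta/2$. If $L+S=L'+S'$, where $S$ and $S'$ are $c$-sparse and $\operatorname{rank}L'\le r$, then $L'=L$ and $S'=S$.*

*Proof.* The matrix $L'$ is a completion for the union of the two supports, which is $2c$-sparse. Apply Theorem 5.1. ∎

The same proof covers rectangular matrices. Up to $m$ corruptions, with at most $a$ per column and $b$ per row, are correctable whenever $2\sigma<1$ and $2m<st$.

The factor of two is needed only against carefully chosen values.

**Theorem 5.3 (Generic values in arbitrary positions).** *In the square case, suppose $2(c+1)\le n-r$ and $cn<(n-r)^2$. Let $E$ be $c$-sparse, and let $(L,S)\in\mathcal M\times\mathcal A_E$ be generic. Then $L+S$ has no other decomposition into a matrix of rank at most $r$ and a $c$-sparse matrix.*

*Proof.* Fix a $c$-sparse pattern $F$ that omits some $e\in E$. Let $\mathcal Z$ be the closure of $\mathcal M+\mathcal A_F$. By Theorem 4.1(i), the pattern $F\cup\{e\}$ has $\nu=0$. Therefore
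$$\dim(\mathcal M+\mathcal A_{F\cup\{e\}})=\dim\mathcal M+|F|+1>\dim\mathcal Z.$$
Since $\mathcal Z+\mathcal A_F=\mathcal Z$, the set $\mathcal Z$ cannot contain $\mathcal M+\mathcal A_E$. So $L+S\notin\mathcal Z$ for generic $(L,S)$.

This holds for each of the finitely many such $F$. In any decomposition $L'+S'$, the support of $S'$ must therefore contain $E$. Then $L'$ is a completion for a $c$-sparse pattern, and Theorem 5.1 gives $L'=L$. ∎

## 6 Analysis of the Symmetric Variant

Let $L=UU^\top$ with $U\in\mathbb R^{n\times r}$ generic, and put $t=n-r$. The unknown pattern is now symmetric and may include diagonal positions. Suppose it has at most $c$ positions per row, and $m$ positions on or above the diagonal.

**Theorem 6.1 (Symmetric recovery).** *If $2c\le t-1$ and $m\le\binom{t+1}2$, there are finitely many symmetric completions. If $2c\le t-2$ and $m<\binom{t+1}2$, then $L$ is the only one.*

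The proof is in Appendix B.

**Consequence.** Consider the factor model with covariance $UU^\top+\Psi$. Let $\Psi$ be supported on the diagonal and on the edges of a known graph $\Gamma$ of maximum degree at most $(n-r)/2-2$. Then $UU^\top$ and $\Psi$ are generically identified whenever
$$n+|E(\Gamma)|<\binom{n-r+1}{2}.$$
If the inequality is reversed strictly, a dimension count shows that even local identification fails. For empty $\Gamma$ this is the classical Ledermann bound, below which Bekker and ten Berge [3] proved generic uniqueness.

## 7 Lower Bounds on Recovery

**Theorem 7.1 (Sharpness).** *Let $L$ be a generic real $n\times n$ matrix of rank $r$, and let $c$ be an integer.*

*(i) If $c>\theta$, some $c$-sparse pattern has infinitely many real completions.*

*(ii) If $c>\theta/2$, there are real $c$-sparse matrices $S,S'$ and a real matrix $L'\ne L$ of rank at most $r$ with $L+S=L'+S'$.*

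*Proof.* Put $t=n-r$. For (i), it suffices by Lemma 3.1 to find a pattern with $\nu>0$.

Suppose first that $2c\ge t+1$. We use the two-block obstruction of [13] and [4, Example 1.4]. Choose disjoint row sets $I_1,I_2$ and disjoint column sets $J_1,J_2$ with
$$|I_k|=|J_k|\le c,\qquad |I_1|+|I_2|=t+1.$$
There is a relation $\alpha$ among the $x_i$ with $i\in I_1\cup I_2$, and a relation $\beta$ among the $y_j$ with $j\in J_1\cup J_2$. All their coefficients are nonzero. Split them as $\alpha_1+\alpha_2$ and $\beta_1+\beta_2$ along the blocks. Then $\alpha_1\beta_1^\top-\alpha_2\beta_2^\top$ is nonzero, is $c$-sparse, and lies in $\ker\varphi$.

Otherwise $t^2/n<c\le t/2$. Take $c$ cyclic diagonals. Then $m=cn>t^2$, so $\nu>0$ by (1).

For (ii), part (i) gives $L'\neq L$ with $L'-L$ supported on a $2c$-sparse pattern. By Kőnig's edge-coloring theorem, this pattern is a disjoint union of $2c$ matchings. Group them into two $c$-sparse patterns $E_1$ and $E_2$. Let $S$ be the restriction of $L'-L$ to $E_1$, and let $S'$ be the restriction of $L-L'$ to $E_2$. Then $L+S=L'+S'$. ∎

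The pattern in (i) also makes every corruption supported on it ambiguous. Hence the conclusion of Theorem 5.3 fails for $c>\theta$.

## 8 Limitations

These are identifiability results. They give neither an efficient decoder nor quantitative stability under dense noise, and they exclude a measure-zero set of matrices. When $c$ equals the threshold exactly, we prove only that finitely many candidates remain. Theorem 7.1 concerns square matrices, and we do not claim that $\sigma\le1$ is optimal for every rectangular shape. In the symmetric case, the two-block example with $\beta=\alpha$ gives infinitely many completions once $2c\ge t+1$. This leaves a small additive gap in Theorem 6.1.

## Appendix A: Details of the Capacity Bound

We prove Theorem 4.1. Let $\mathcal O$ be the Zariski open set of pairs $(X,Y)$ on which $\varphi$ has its maximum rank. The numbers $\nu$ and $z$ are constant there. If $z=0$, then (1) gives $\nu=m-st\ge0$. Part (i) then holds, and part (ii) does not apply. So assume $z>0$.

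**Step 1: Split a solution into heads.** The triples $(X,Y,W)$ with $(X,Y)\in\mathcal O$ and $W\in\mathcal W$ form a vector bundle over $\mathcal O$. It is a manifold of dimension $N+z$, where $N=n_1s+n_2t$. Let $h\ge1$ be the largest rank of $W$ on this bundle, and restrict to the open set where the rank is $h$.

The group $GL_s\times GL_t$ acts by
$$(X,Y,W)\mapsto(Xg_1^{-1},\,Yg_2^{-1},\,g_1Wg_2^\top).$$
It is transitive on the matrices of rank $h$, which form a manifold of dimension $st-(s-h)(t-h)$. Projection to $W$ is equivariant, so it is a surjective submersion onto that manifold.

Let $\mathcal F$ be the fiber over $\left(\begin{smallmatrix}I_h&0\\0&0\end{smallmatrix}\right)$. By (1), it is a manifold of dimension $N-m+D$, where
$$D=\nu+(s-h)(t-h).$$
Let $Q$ and $K$ consist of the first $h$ columns of $X$ and $Y$. Their rows $Q_i,K_j\in\mathbb C^h$ are the queries and keys of $h$ heads, and
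$$\mathcal F=\{(X,Y)\in\mathcal O:\ Q_i\cdot K_j=0\text{ for all }(i,j)\in E\}.$$

**Step 2: Count the dependencies invisible to every head.** Let $J$ be the derivative of these $m$ equations with respect to $(Q,K)$. Its transpose is $J^*A=(AK,A^\top Q)$. Put
$$\Sigma=\ker J^*=\{A\in\mathcal A:\ AK=0,\ A^\top Q=0\}.$$

The solutions of the linearized equations, in all $N$ variables, form a space of dimension $N-m+\dim\Sigma$. It contains the tangent space of $\mathcal F$, so $\dim\Sigma\ge D$.

On the other hand, $\varphi$ maps $\Sigma$ into the lower right $(s-h)\times(t-h)$ block, so $\dim\Sigma\le D$. Thus
$$\dim\Sigma=D\quad\text{at every point of }\mathcal F.\tag{2}$$
It also follows that every element of $\ker J$ is the velocity of $(Q,K)$ along a curve in $\mathcal F$.

**Step 3: Bound the available space.** Fix a point of $\mathcal F$ and define
$$P=\{J^*B:\ B\in\mathcal A,\ Q^\top BK=0\}\subseteq\mathbb C^{n_1\times h}\oplus\mathbb C^{n_2\times h}.$$
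The condition on $B$ says that the upper left $h\times h$ block of $\varphi(B)$ vanishes. Such $B$ form a space of dimension at most $\nu+st-h^2$, which contains $\Sigma$. By (2),
$$\dim P\le h(s-h)+h(t-h).\tag{3}$$
Likewise, the $B$ with $BK=0$ form a space of dimension at most $\nu+s(t-h)$. Hence
$$\dim\{(Z,Z')\in P:Z=0\}\le h(t-h).\tag{4}$$

**Lemma A.1 (Closure).** *If $A\in\Sigma$ and $(C,C')\in P^\perp$, then $(AC',A^\top C)\in P$.*

*Proof.* We have $P=\operatorname{im}J^*\cap\{(Z,Z'):Q^\top Z=0\}$. Therefore
$$P^\perp=\ker J+\{(QG,0):G\in\mathbb C^{h\times h}\}.$$
The second summand is sent to zero, because $A^\top Q=0$.

For $(C,C')\in\ker J$, take a curve in $\mathcal F$ with that velocity. By (2), $A$ extends smoothly along the curve as an element of $\Sigma$. Differentiating $AK=0$ and $A^\top Q=0$ gives
$$(AC',A^\top C)=J^*(-\dot A).$$
Finally, $Q^\top\dot AK=-Q^\top AC'=0$, so this element lies in $P$. ∎

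**Step 4: Pass to leading entries.** Define the weights
$$\lambda=b(1-h/t)^2,\qquad \mu=a(1-h/s)^2.$$
Transposing the problem exchanges them, so assume $\mu\ge\lambda$.

Regard the row and column indices as vertices, with all row vertices first and each group in its natural order. An element of $P$ assigns a vector in $\mathbb C^h$ to every vertex. Let $P_v$ be the space of values at $v$ taken by elements of $P$ that vanish at all earlier vertices. Put $p_v=\dim P_v$.

The sum of all the $p_v$ is $\dim P$, and their sum over column vertices is the dimension in (4). Since $\mu\ge\lambda\ge0$, inequalities (3) and (4) give
$$\lambda\sum_{\text{rows }i}p_i+\mu\sum_{\text{columns }j}p_j\le\lambda h(s-h)+\mu h(t-h).\tag{5}$$

The *leading position* of a nonzero matrix is the first nonzero position of its first nonzero row. Let $E'\subseteq E$ be the set of leading positions of elements of $\Sigma$. By Gaussian elimination, $|E'|=D$, and the entries at $E'$ are independent linear functions on $\Sigma$. Let $e_v$ be the degree of $v$ in $E'$.

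**Lemma A.2 (Degrees and covering).** *For every $(i,j)\in E'$,*
$$e_i\le b-p_i,\qquad e_j\le a-p_j,\qquad p_i+p_j\ge h.$$

*Proof.* Row $i$ of an element of $\Sigma$ is a relation among the at most $b$ keys adjacent to $i$. The span of those keys contains $P_i$, so the relations form a space of dimension at most $b-p_i$. The $e_i$ entries of this row that lie in $E'$ are independent on $\Sigma$, which gives the first inequality. The second follows in the same way from column $j$.

For the third, let $\eta\in P_j^\perp$. Pairing the value at $j$ with $\eta$ defines a functional on $P$ that vanishes whenever all earlier values vanish. It is therefore a linear function of those earlier values. This gives $(C,C')\in P^\perp$ with $C'_j=\eta$ and $C'_{j'}=0$ for $j'>j$.

Take $A\in\Sigma$ with leading position $(i,j)$. The rows of $AC'$ before row $i$ vanish, and row $i$ equals $A_{ij}\eta$. By Lemma A.1, $\eta\in P_i$. Hence $P_j^\perp\subseteq P_i$, so $p_i\ge h-p_j$. ∎

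**Step 5: Sum over the leading positions.** For $0\le p<b$ and real $u$,
$$\frac{b(1-u)^2p}{b-p}-(p-u^2b)=\frac{(p-ub)^2}{b-p}\ge0.$$
Apply this with $u=h/t$, and again with $a$ in place of $b$ and $u=h/s$. Together with Lemma A.2, it shows that each $(i,j)\in E'$ satisfies
$$\lambda\frac{p_i}{e_i}+\mu\frac{p_j}{e_j}\ \ge\ h-h^2\Big(\frac a{s^2}+\frac b{t^2}\Big)=h(1-\sigma+\gamma),$$
where
$$\gamma=\frac{a(s-h)}{s^2}+\frac{b(t-h)}{t^2}\ge0.$$

Summed over $E'$, the left side is at most the left side of (5). The right side of (5) equals $h\gamma(s-h)(t-h)=h\gamma(D-\nu)$. We conclude that
$$D(1-\sigma)+\nu\gamma\le0.\tag{6}$$

**Step 6: Conclude.** If $\sigma<1$, then (6) forces $D=0$. Thus $\nu=0$ and $h=\min(s,t)$. Rank $h$ is attained on a nonempty Zariski open subset of the vector bundle, and hence in its generic fiber. This proves (ii).

If $\sigma=1$ and $\gamma>0$, then (6) gives $\nu=0$. If $\gamma=0$, then $h=s=t$, so $P=0$ by (3). Lemma A.2 then forces $E'=\emptyset$, and again $\nu=0$.

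So $z>0$ implies $\nu=0$ whenever $\sigma\le1$. With (1), this proves (i). ∎

## Appendix B: Details of the Symmetric Variant

We prove Theorem 6.1. Take $Y=X$, and require the matrices in $\mathcal A$ and $\mathcal W$ to be symmetric. Equation (1) becomes
$$m-\nu=\binom{t+1}2-z.$$
If $z=0$, the hypothesis $m\le\binom{t+1}2$ forces $m=\binom{t+1}2$ and $\nu=0$. Otherwise define $h$ as before, and put $\kappa=t-h$.

**Steps 1–3.** The group $GL_t$ acts by congruence. It is transitive on complex symmetric matrices of rank $h$, which have codimension $\binom{\kappa+1}2$ among symmetric matrices. Now $K=Q$ and $J^*A=2AQ$. The two bounds in Step 2 give
$$\dim\Sigma=D=\nu+\binom{\kappa+1}2,\qquad \Sigma=\{A\in\mathcal A:AQ=0\}.$$
For $P=\{BQ:B\in\mathcal A,\ Q^\top BQ=0\}$, we obtain
$$\dim P\le\nu+\binom{t+1}2-\binom{h+1}2-D=h\kappa.$$
Again $P^\perp=\ker J+\{QG:G\in\mathbb C^{h\times h}\}$. Differentiating $AQ=0$ as in Lemma A.1 shows that $AC\in P$ for all $A\in\Sigma$ and $C\in P^\perp$.

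**Step 4.** There is now a single set of $n$ vertices, and leading positions satisfy $i\le j$. Let $e_v$ count the leading positions that contain $v$, with a diagonal position counted once. The proof of Lemma A.2 gives $e_v\le c-p_v$, and $p_i+p_j\ge h$ for $(i,j)\in E'$.

**Step 5.** If $D=0$, then $\nu=\kappa=0$. Suppose $D>0$. Some vertex then has $h/2\le p_v<c$, so $2c>h$.

Let $\ell$ be the number of diagonal leading positions. Each has $p_v\ge h/2$, and $\sum_vp_v\le h\kappa$, so $\ell\le2\kappa$.

The function $g(p)=p/(c-p)$ is increasing and convex on $[0,c)$. Charge $p_v/e_v\ge g(p_v)$ to each leading position that contains $v$. An off-diagonal position receives at least $2g(h/2)$, and a diagonal position at least $g(h/2)$. Therefore
$$(2D-\ell)\frac{h}{2c-h}\le h\kappa.$$
Substituting the value of $D$, the bound $\ell\le2\kappa$ and $h=t-\kappa$ gives
$$2\nu\le\kappa(2c-t+1).$$
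Hence $\nu=0$ if $2c\le t-1$. If $2c\le t-2$, then also $\kappa=0$, so $\mathcal W$ generically contains an invertible matrix.

**Recovery.** The tangent space at $L$ to the symmetric matrices of rank $r$ is $\{Z=Z^\top:X^\top ZX=0\}$. As in Lemma 3.1(i), $\nu=0$ gives finitely many completions.

Under the stronger hypotheses, $z>0$ and there is an invertible $W\in\mathcal W$. Every symmetric completion factors over $\mathbb C$ as $L'=U'U'^\top$. The tangent argument of Lemma 3.1(ii), applied to $\omega=XWX^\top$, gives $\omega U'=0$. Thus $X^\top L'=0$. Each column of $L-L'$ is a relation among at most $c<t$ generic vectors in $\mathbb C^t$, so $L'=L$. ∎
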